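# Tight Exponential Bounds on the Convergence Time of the Arrow-Hurwicz-Uzawa Least Squares Flow on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slow the Arrow-Hurwicz-Uzawa least squares flow of Liu, Lageman, Anderson and Shi can be when it converges. The network is a fixed, connected, unweighted graph on $N$ nodes, each holding one linear equation in $m\ge2$ unknowns. For $N/m$ above an absolute constant, we construct a graph of degree at most 12 on which the flow converges for almost every data matrix, yet its rate is at most $2^{-\Omega(Nm)}$ for every data matrix. The same bound holds for the admissible step sizes and the best rate of the Euler discretization. The exponent has the optimal order: on any bounded-degree graph where some data matrix gives convergence, Gaussian data give rate at least $2^{-O(Nm)}$ with high probability. For two unknowns and bounded integer data that give convergence, the worst rate on bounded-degree graphs is $2^{-\Theta(N^2)}$ along powers of two $N$.

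**Keywords:** Distributed Algorithms; Least Squares; Lower Bounds; Graph Laplacians; Stable Polynomials.

## 1 Introduction

When the rows of an overdetermined linear system are stored at different nodes, the least squares solution has to be computed by cooperation. Liu, Lageman, Anderson and Shi [1] showed that the Arrow-Hurwicz-Uzawa (A-H-U) flow can do this in its plainest form, without the consensus damping term of [2, 3]. They related convergence to the supports of the Laplacian eigenvectors, proved that convergence is exponential, and found the threshold step size of the Euler discretization. They left the size of the rate open.

Their criterion is restated in the recent monograph [4]. Stability limits of related Arrow-Hurwicz networks appear in [5], and [6] expresses the rate of the distributed primal-dual flow as a spectral abscissa. Explicit rates are known for modified flows, with consensus damping [7] or a diminishing gain [8]. We know of no earlier bounds in terms of $N$ and $m$ for the flow of [1]. We prove the following.

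- For $m\ge2$ and $N\ge Cm$, some graph of degree at most 12 gives convergence for almost all data, but needs time $2^{\Omega(Nm)}$ whatever the data are (Theorem 1). Rescaling the equations, reassigning them to nodes or tuning the step size cannot help.
- On a bounded-degree graph where convergence is possible at all, Gaussian data give time scale $2^{O(Nm)}$ with high probability (Theorem 2). So Theorem 1 is sharp up to the constant in the exponent, uniformly in $N$ and $m$.
- For $m=2$ and large powers of two $N$, perfectly conditioned $0/1$ data can need time $2^{\Omega(N^2)}$ on a graph of degree 4 whose eigenvectors all have full support. For bounded degree and bounded integer data this exponent is also sharp (Theorem 3).

Several tools are borrowed. We use Edmonds' base packing theorem [9], whose link with generic rank is classical [10], and Gurvits' inequality for stable polynomials [11]. The constructions use the ill-conditioning of triangular $0/1$ matrices [12] and spectral gaps created by decorating a graph [13]. The upper bound uses a discriminant estimate in the style of Mahler [14] and a net argument in the style of [15]. Quadratic exponents are known for eigenvalue gaps of nonsymmetric integer matrices [16].

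Section 2 defines the rates. Section 3 constructs the slow graphs, and Section 4 proves the matching bound. Section 5 treats integer data and consensus damping, and Section 6 concludes.

## 2 Problem Definition

### 2.1 Linear Equation and Network

Let $2\le m<N$. Node $i$ holds the equation $h_i^\top y=z_i$, where $h_i^\top$ is row $i$ of $H\in\mathbb R^{N\times m}$. Put $R=\max_i\|h_i\|$.

The graph $G$ is simple, unweighted and connected, with Laplacian $L$ and degrees at most $\Delta$. The spectrum of $L$ lies in $[0,2\Delta]$, and its nonzero eigenvalues are at least $N^{-2}$ [17].

We view $x=(x_1,\dots,x_N)$, $x_i\in\mathbb R^m$, as an $N\times m$ matrix with the Euclidean norm, and write $L$ also for $L\otimes I_m$. For a subspace $W\subset\mathbb R^N$, the space $W\otimes\mathbb R^m$ consists of the matrices with columns in $W$. The support of $W$ is the union of the supports of its vectors. Define
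$$\mathcal Hx=(h_i^\top x_i)_{i=1}^N,\qquad \tilde H=\mathcal H^\top\mathcal H .$$

### 2.2 Distributed Flows

The flow of [1] and its matrix are
$$\dot x=-Lv-\tilde Hx+\mathcal H^\top z,\quad \dot v=Lx,\qquad M=\begin{bmatrix}-\tilde H&-L\\ L&0\end{bmatrix}.\tag{1}$$
Note that $M+M^\top\preceq0$. The range of $M$ lies in $\mathcal X=\{(x,v):\sum_iv_i=0\}$. Let $\Sigma$ be the spectrum of $M$ on $\mathcal X$, and set
$$\gamma=\min_{\zeta\in\Sigma}(-\Re\zeta),\qquad \epsilon^*=\min_{\zeta\in\Sigma}\frac{-2\Re\zeta}{|\zeta|^2},\qquad \gamma_{\rm d}=\sup_{\epsilon>0}\min_{\zeta\in\Sigma}(1-|1+\epsilon\zeta|),$$
with $\epsilon^*=0$ when $\gamma=0$.

If $\gamma>0$, every $x_i(t)$ tends to the least squares solution, and $\gamma$ is the worst exponential rate over initial values. The number $\epsilon^*$ is the step size threshold of [1, Theorem 2]. The number $\gamma_{\rm d}$ is the rate per iteration of Euler's method with the best step size.

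These quantities are governed by nearly undamped modes. Define $\beta\ge0$ by
$$\beta^2=\min_{\lambda\in\mathbb R,\ \|x\|=1}\big(\|(L-\lambda)x\|^2+\|\mathcal Hx\|^2\big).$$
Replacing $\lambda$ by the nearest eigenvalue of $L$ at most doubles $\|(L-\lambda)x\|$.

**Lemma 1.**

*(i) Suppose $\lambda\ge1$, $\|x\|=1$ and $\|(L-\lambda)x\|+\|\tilde Hx\|\le\eta\le1/(8Nm)$. Then $\max\{\gamma,\epsilon^*,\gamma_{\rm d}\}\le32Nm\eta$.*

*(ii) We have $\gamma>0$ if and only if $\beta>0$. For an absolute constant $C$,*
$$\min\{\gamma,\epsilon^*,\gamma_{\rm d}\}\ge\Big(\frac{\min\{\beta,1\}}{N(2+R)}\Big)^C.$$

*Proof.* (i) The vector $u=(x,-\imath x)$ satisfies $\|(M-\imath\lambda)u\|\le\eta\|u\|$. We claim that $M$ has an eigenvalue $\zeta$ with $|\zeta-\imath\lambda|\le4Nm\eta$; compare [18].

We may assume that $B=(M-\imath\lambda)^{-1}$ exists. Then $B+B^*\preceq0$. In Schur form, the $2\times2$ principal minors of $B+B^*$ show that every entry of $B$ has modulus at most $2\varrho$, where $\varrho$ is the spectral radius of $B$. Thus $1/\eta\le\|B\|\le4Nm\varrho$, which proves the claim.

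Now $|\zeta|\ge1/2$, so $\zeta\in\Sigma$, and $|\Re\zeta|\le4Nm\eta$. Also $|1+\epsilon\zeta|^2\ge1-(\Re\zeta/|\zeta|)^2$ for all $\epsilon$. The three bounds follow.

(ii) If $\beta=0$, there are $\lambda$ and $x\ne0$ with $Lx=\lambda x$ and $\mathcal Hx=0$. Then $\imath\lambda\in\Sigma$, with eigenvector $(x,-\imath x)$ if $\lambda>0$ and $(x,0)$ if $\lambda=0$. So $\gamma=0$.

In general, take a complex unit eigenvector $(x,v)$ with $\sum_iv_i=0$ and eigenvalue $-\gamma+\imath\omega$, $\omega\ge0$. Then $\gamma=\|\mathcal Hx\|^2\le R^2$. The vectors $w_\pm=x\pm\imath v$ satisfy
$$\|(L\mp\omega)w_\pm\|=\|\tilde Hx-\gamma w_\pm\|\le\theta:=3R\sqrt\gamma .$$
Since $L\succeq0$, both $\|(L-\omega)w_-\|$ and $\|Lw_-\|$ are at most $\theta$. The first bound gives $\|(L-\omega)x\|\le\theta$, hence $\beta\|x\|\le\theta+\sqrt\gamma$. The second gives $\|v\|\le\|x\|+N^2\theta$, hence $1\le2\|x\|+N^2\theta$. Therefore
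$$\min\{\beta,1\}\le5N^2(1+R)\sqrt\gamma .$$
Finally $\|M\|\le2N+R^2$ and $\epsilon^*\ge\gamma/\|M\|^2$. The step size $\gamma/\|M\|^2$ gives $\gamma_{\rm d}\ge\gamma^2/(2\|M\|^2)$. $\square$

### 2.3 Graph Feasibility

Call $G$ *$m$-feasible* if $\gamma>0$ for some $H\in\mathbb R^{N\times m}$.

**Proposition 1.** *The graph $G$ is $m$-feasible if and only if*
$$|\operatorname{supp}W|\ge m\dim W\tag{2}$$
*for every subspace $W$ of an eigenspace of $L$. In that case $\gamma>0$ for almost every $H$.*

*Proof.* By Lemma 1, $\gamma>0$ exactly when $\mathcal H$ is injective on $E\otimes\mathbb R^m$ for every eigenspace $E$. Counting dimensions shows that (2) is necessary.

Conversely, regard the nodes $i$ as the functionals $f\mapsto f(i)$ on $E$. By Edmonds' theorem [9], they contain $m$ disjoint bases if $N-|T|\ge m(\dim E-\operatorname{rank}T)$ for every node set $T$. This follows from (2) applied to the vectors of $E$ vanishing on $T$. Taking $h_i=e_j$ on the $j$-th basis makes $\mathcal H$ injective on $E\otimes\mathbb R^m$. So some minor is a nonzero polynomial in $H$, and injectivity holds almost everywhere. There are only finitely many eigenspaces. $\square$

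For simple spectra this agrees with the criterion of [1]. For repeated eigenvalues, Theorem 1(i) in the arXiv version of [1] needs this correction. For example, the triangle with three pairwise independent rows in $\mathbb R^2$ satisfies its hypothesis but violates (2).

## 3 Graphs That Are Slow for All Data

### 3.1 Lower Bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all $m\ge2$ and $N\ge Cm$, there is an $m$-feasible graph on $N$ nodes, with degrees at most 12, such that*
$$\max\{\gamma,\epsilon^*,\gamma_{\rm d}\}\le2^{-cNm}\qquad\text{for every }H\in\mathbb R^{N\times m}.$$

The graph will satisfy (2) exactly, while an approximate eigenspace violates it. The error is attenuated by $2^{-\Omega(m^2)}$ in each of $\Omega(N/m)$ stages. We first build one stage.

### 3.2 Comb Graphs

Let $n\ge64$ be a power of two and let $g=n/8$. The *comb* is the path $\sigma_1,\dots,\sigma_n$ with a leaf $\tau_i$ attached to each $\sigma_i$. For a set $D$ of its nodes, let $A_D$ be its Laplacian with 2 added to each diagonal entry in $D$. Put
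$$D^*=\{\sigma_i:|i-g|\ge2\}\cup\{\tau_i:i>2g\}.$$
This set has odd size.

**Lemma 2.**

*(i) If $|D|$ is odd, the characteristic polynomial of $A_D$ is irreducible over $\mathbb Q$, and no eigenvector of $A_D$ has a zero entry.*

*(ii) $A_{D^*}$ has an eigenvector $\psi$, with eigenvalue $\mu\in[2,4]$, such that*
$$|\psi(\sigma_i)|,\ |\psi(\tau_i)|\le2^{-g^2}|\psi(\sigma_{2g})|\qquad(i>n/2).$$

*Proof.* (i) A comb is obtained from two combs of half the length by joining corresponding end nodes. Splitting into symmetric and antisymmetric vectors shows that this operation squares the characteristic polynomial modulo 2. Starting from a single edge, we get $\det(\lambda I-A_D)\equiv\lambda^{2n}\pmod2$.

All principal cofactors of a tree Laplacian equal 1, so $\det A_D\equiv2|D|\equiv2\pmod4$. Eisenstein's criterion gives irreducibility. Hence the rational invariant subspace generated by any coordinate vector is the whole space, and no eigenvector is orthogonal to a coordinate vector.

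(ii) Define $u(\sigma_i)=\operatorname{sgn}(i-g)2^{-|i-g|}$ for $i<2g$, and $u(\sigma_i)=0$ otherwise. Put $u(\tau_i)=-u(\sigma_i)/2$. Direct substitution shows that $(A_{D^*}-3)u$ vanishes except at $\sigma_1,\sigma_{2g-1},\sigma_{2g}$, where its moduli are $2^{-g},2^{-g},2^{1-g}$. Since $\|u\|^2\ge1/2$, there is an eigenvalue $\mu$ with $\theta:=|\mu-3|\le2^{2-g}\le1/64$. By (i), $\theta>0$.

Let $\psi$ be its eigenvector, and set $\psi(\sigma_{n+1})=0$. For $i>2g$, the equations at $\tau_i$ and $\sigma_i$ give
$$|\psi(\tau_i)|=|\psi(\sigma_i)|/\theta,\qquad|\psi(\sigma_{i-1})|\ge|\psi(\tau_i)|-3|\psi(\sigma_i)|-|\psi(\sigma_{i+1})|.$$
Downward induction yields $|\psi(\sigma_{i-1})|\ge\frac12|\psi(\tau_i)|\ge2^{g-3}|\psi(\sigma_i)|$. For $i>4g$, both entries in the statement are therefore at most $2^{1-2g(g-3)}|\psi(\sigma_{2g})|$. This suffices because $g\ge8$. $\square$

### 3.3 Proof of Theorem 1

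**Step 1. Reduction.** The graph consists of an *interior* $S$, a set of *boundary* nodes, and *tails*. Interior nodes have neighbors only in the interior and the boundary. The boundary nodes are joined in a path. Each also carries a tail, which is a pendant path with at least $2m$ nodes.

It suffices to check (2) for subspaces supported on $S$. Indeed, an eigenvector vanishing at the leaf of a tail vanishes on that tail and at its boundary node. Otherwise it has no two consecutive zeros on the tail, so it has at least $m$ nonzero entries there. Thus each tail on which $W$ is nonzero contributes at least $m$ to the support and at most one to the dimension.

For every integer $d$ above an absolute constant, we construct such a graph with at most $8000dm$ nodes and two properties. They do not depend on the tail lengths.

**P1.** Inequality (2) holds for subspaces of eigenspaces supported on $S$.

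**P2.** There are $\mu\ge1$ and a subspace $Y\subset\mathbb R^S$ with $m\dim Y>|S|$ such that $\|(L-\mu)f\|\le\eta\|f\|$ for $f\in Y$. Here $\eta\le2^{-c'dm^2}$ for an absolute $c'>0$.

Given these, take $d=\lfloor N/(8000m)\rfloor$ and lengthen a tail to reach $N$ nodes. By P1 the graph is $m$-feasible. By P2, for every $H$ there is a unit $x\in Y\otimes\mathbb R^m$ satisfying the $|S|$ equations $h_i^\top x_i=0$, $i\in S$. Then $\tilde Hx=0$, and Lemma 1(i) proves the theorem.

Below, $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

**Step 2. The case $m=2$.** The interior consists of $2d$ pairs $P_j^\pm$, $1\le j\le d$, with no edges among its nodes. For each $j$ and each sign, add a boundary node adjacent to $P_j^\pm\cup P_{j+1}^\mp\cup P_{j+2}^\mp$, omitting indices above $d$. Add two boundary nodes adjacent to $P_1^+\cup P_1^-$ and one adjacent to $P_2^+\cup P_2^-$. Every interior node now has degree 3.

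For an eigenvector supported on $S$, the equations at the boundary force the sum over each pair to vanish, by downward induction on $j$. So it is a combination of the $2d$ disjointly supported pair differences. This gives P1.

Let $Y$ be spanned by these differences and the vector $f^*$ equal to $\pm F_{d-j+1}$ on $P_j^\pm$. The differences are eigenvectors with eigenvalue 3, and $f^*$ is orthogonal to them. Moreover $\|(L-3)f^*\|=2\sqrt2$ and $\|f^*\|\ge2F_d$. Since $2\dim Y=4d+2>|S|$, P2 holds with $\mu=3$ and $\eta=2/F_d$.

**Step 3. Modules for $m\ge3$.** A *module* has $s$ nodes in two mirror layers, $+$ and $-$. Some nodes, called *ports*, will have a prescribed number of boundary neighbors.

- If $m<512$, the module is a single edge, so $s=2$. Its ends are the ports $a^\pm=b^\pm$, each with four boundary neighbors.
- If $m\ge512$, choose the power of two $s=4n$ with $2s\le m<4s$. Each layer is the comb, with ports $a=\sigma_{2g}$, $b=\sigma_n$ and $b'=\sigma_{n-1}$. Each port has two boundary neighbors. Join the two copies of every node in $D^*\setminus\{a,b,b'\}$.

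Let $A$ be the principal submatrix of $L$ on a module. In the first case it has eigenvalues 4 and 6, with eigenvectors $(1,\pm1)$. In the second, it acts as $A_{\{a,b,b'\}}$ on symmetric vectors and as $A_{D^*}$ on antisymmetric vectors. These two matrices have irreducible characteristic polynomials and different traces, so they share no eigenvalue.

In both cases, therefore, $A$ has simple eigenvalues and nowhere-zero eigenvectors. It has an antisymmetric unit eigenvector $\psi$, with eigenvalue $\mu\ge1$, for which
$$\rho:=|\psi(b^+)/\psi(a^+)|\le1,\qquad \rho\le2^{-(m/128)^2}\ \text{ if }m\ge512 .$$
Let $a^*$ be the copy of $a$ with $\psi(a^*)=-\psi(b^+)/\rho$. Note that $2s-1\le m\le256s$.

**Step 4. Wiring.** The interior consists of $Q=\lceil dm/s\rceil$ modules. Associate module $i$ with the integer interval $((i-1)s,is]$, and consider the $d$ *blocks* $((j-1)m,jm]$, $1\le j\le d$. A module is *shared* if its interval meets two blocks, and *private* otherwise. Since $m\ge2s-1$, every block contains a whole interval.

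Give module $i$ a variable $\alpha_i$, and define the linear forms

- $\alpha_i+\alpha_{i+1}$, for consecutive private modules of the same block;
- $\alpha_{i-1}+\alpha_i+\alpha_{i+1}$, for each shared module $i$.

Their common kernel $Z$ has one free parameter $t_j$ per block. On $Z$, private variables equal $\pm t_j$ and shared variables equal $\pm t_j\pm t_{j+1}$. There are $Q-d\ge d/2$ forms, so they are linearly independent.

In left-to-right order, only consecutive forms can share a variable. Select every second form and call these $\ell_1,\dots,\ell_r$. They involve disjoint sets of modules, and $r\ge d/4$. Put $\ell_j=0$ for $j>r$.

For each of the $Q-d$ forms, add a boundary node adjacent to $b^+$ in the modules of that form. Join the node of $\ell_j$ also to $a^*$ in the modules of $\ell_{j+1}$ and $\ell_{j+2}$. Then add the mirror image of each of these nodes, with the layers exchanged.

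No port exceeds its prescribed number of boundary neighbors, and the two copies of a port have equally many. Fill each deficit with new boundary nodes adjacent to both copies of that port.

The graph is connected and its degrees are at most $9+2+1=12$. It has at most $12Q$ boundary nodes. With tails of length $2m$, it has at most $Qs+12Q(2m+1)\le8000dm$ nodes.

**Step 5. Proof of P1.** Let $W\ne0$ be a subspace of an eigenspace, supported on $S$. Its vectors equal $\alpha_i\varphi$ on module $i$, for one nowhere-zero eigenvector $\varphi$ of $A$. The equations at the boundary say that all unselected forms vanish and that
$$\varphi(b^+)\ell_j+\varphi(a^*)(\ell_{j+1}+\ell_{j+2})=0\qquad(1\le j\le r).$$
So all forms vanish, and $W$ is identified with a subspace of $Z$.

Let $J$ be the set of $j$ for which $t_j$ is not identically zero on $W$. The modules meeting the blocks in $J$ have at least $m|J|$ nodes in total. If $W$ vanishes on one of them, that module is shared and imposes a relation $t_j=\pm t_{j+1}$ with $j,j+1\in J$. Such relations are independent, so there are at most $|J|-\dim W$ of them. Hence
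$$|\operatorname{supp}W|\ge m|J|-s(|J|-\dim W)\ge m\dim W .$$

**Step 6. Proof of P2.** Choose $\alpha^*$ so that the unselected forms vanish, $\ell_r=1$, and $\ell_j=(\ell_{j+1}+\ell_{j+2})/\rho$ for $j<r$. Then
$$\ell_1(\alpha^*)\ge\max\{F_r,\rho^{1-r}\}.$$
Let $Y$ consist of the vectors $f=(\alpha_i\psi)_i$ with $\alpha\in Z+\mathbb R\alpha^*$. Then $m\dim Y=m(d+1)>Qs=|S|$.

For $f\in Y$, the residual $(L-\mu)f$ vanishes on the interior and the tails. It vanishes at the filling nodes because $\psi$ is antisymmetric. By the choice of $\alpha^*$, it vanishes at all other boundary nodes except the node of $\ell_r$ and its mirror image. At those two nodes its modulus is at most
$$|\ell_r(\alpha)|=\frac{|\ell_1(\alpha)|}{\ell_1(\alpha^*)}\le\frac{\sqrt3\,\|f\|}{\ell_1(\alpha^*)}.$$
So we may take $\eta=3/\ell_1(\alpha^*)$. This is at most $2^{-c'dm^2}$, by the bound $F_r$ when $m<512$ and by the bound $\rho^{1-r}$ when $m\ge512$. $\square$

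## 4 Gaussian Data

### 4.1 Convergence Result

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $G$ be $m$-feasible with degrees at most $\Delta$, and let $H$ have independent standard Gaussian entries. With probability at least $1-2^{-\sqrt N}$,*
$$\min\{\gamma,\epsilon^*,\gamma_{\rm d}\}\ge(2\Delta)^{-CNm}.$$

Eigenvalues of $L$ can have algebraic degree of order $N$, so a direct arithmetic estimate gives an exponent at least of order $N^2$. We show that only algebraic numbers of degree $O(m)$ matter. A determinant estimate would still lose a further factor $m$. Lemma 4 avoids that loss.

### 4.2 Stable Polynomials and Random Matrices

A homogeneous polynomial with nonnegative coefficients is *stable* if it has no zero with all $\Re w_i>0$. We use the following result of Gurvits [11, Lemma 3.2, Corollary 4.6, Fact 4.9]. If $\Phi$ is stable, then $\Phi'=\partial_i\Phi|_{w_i=0}$ is stable or zero, and
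$$\Phi'\ge e^{-1}\inf_{w_i>0}\Phi/w_i$$
for all positive values of the other variables.

Write $\Phi_\alpha$ for the coefficient of $w^\alpha$ and $\mathbf1$ for the all-ones vector. Let $\xi=e_a-e_b$ with $a\ne b$.

**Lemma 3.** *If $\Phi$ is stable of degree $n$ in $n$ variables and $0<\theta<1$, then*
$$\inf_{w>0}\frac{\Phi(w)}{w^{\mathbf1+\theta\xi}}\le\tfrac94e^{n-2}\,\Phi_{\mathbf1}^{1-\theta}\,\Phi_{\mathbf1+\xi}^{\theta}.$$

*Proof.* Eliminate all variables except $w_a,w_b$ by Gurvits' result. This leaves $Aw_b^2+Bw_aw_b+Dw_a^2$, with $B=\Phi_{\mathbf1}$ and $D=\Phi_{\mathbf1+\xi}$. It is stable or zero, so $B^2\ge4AD$. The infimum is at most $e^{n-2}\inf_{t>0}(A/t+B+Dt)t^{-\theta}$. If $BD>0$, take $t=B/D$. Otherwise the last infimum is zero. $\square$

**Lemma 4.** *Let $p$ be stable and multiaffine, of degree $d$ in $n=md$ variables. Suppose that the ratio of any two nonzero coefficients is at most $\kappa$. If $(p^m)_{\mathbf1}>0$, then*
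$$(p^m)_{\mathbf1+\xi}\le\kappa\,e^{n(m+4)}(p^m)_{\mathbf1}.$$

*Proof.* Call the two coefficients $\chi=(p^m)_{\mathbf1}$ and $\chi'=(p^m)_{\mathbf1+\xi}$, and assume $\chi'>0$. By Lemma 3 with $\theta=1/2$, there is $\nu>0$ with $p(\nu)^m\le e^n\sqrt{\chi\chi'}\,\nu^{\mathbf1+\xi/2}$.

Put $q(w)=p(\nu_1w_1,\dots,\nu_nw_n)/p(\nu)$, so that $q(\mathbf1)=1$. The corresponding coefficients $\tilde\chi,\tilde\chi'$ of $q^m$ are at most 1, and their product is at least $e^{-2n}$. Hence
$$\chi'/\chi=(\tilde\chi'/\tilde\chi)\,\nu_b/\nu_a\le e^{2n}\nu_b/\nu_a.\tag{3}$$

Consider $\Phi(w)=w^{\mathbf1}q(w)q(1/w)$, with the reciprocal taken entrywise. It is a stable polynomial of degree $n$ with $\Phi(\mathbf1)=1$. For $w>0$ we have $q(w)^m\ge\tilde\chi'w^{\mathbf1+\xi}$ and $q(1/w)^m\ge\tilde\chi w^{-\mathbf1}$. Therefore
$$\Phi(w)\ge e^{-2n/m}w^{\mathbf1+\xi/m}.$$
Lemma 3 with $\theta=1/m$ now gives $\Phi_{\mathbf1+\xi}\ge e^{-n(m+2)}$.

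On the other hand, summing over sets $I$ that contain neither $a$ nor $b$,
$$\Phi_{\mathbf1+\xi}=\sum_Iq_{I\cup\{a\}}\,q_{I\cup\{b\}}\le\kappa\frac{\nu_a}{\nu_b}\sum_Iq_{I\cup\{b\}}^2\le\kappa\frac{\nu_a}{\nu_b}.$$
So $\nu_b/\nu_a\le\kappa e^{n(m+2)}$, and (3) completes the proof. $\square$

**Lemma 5.** *Let $U\in\mathbb R^{s\times d}$ have orthonormal columns spanning $Z$. Suppose that every nonzero $d\times d$ minor satisfies $(\det U_B)^2\ge1/\kappa$, and that $\mathcal H$ is injective on $Z\otimes\mathbb R^m$ for some $H$. Then for Gaussian $H$ and $0<\varepsilon<1$, with probability at least $1-2\varepsilon$,*
$$\|y\|\le\kappa e^{3sm}\varepsilon^{-3}\|\mathcal Hy\|\qquad\text{for all }y\in Z\otimes\mathbb R^m.$$

*Proof.* Let $u_i$ be the rows of $U$. In the basis $U\otimes I_m$, the map $\mathcal H$ has rows $u_i\otimes h_i$. Choose a set $J$ of $n=md\le s$ rows whose square matrix $T$ has determinant not identically zero. The polynomial
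$$p(w)=\det\sum_{i\in J}w_iu_iu_i^\top=\sum_{B\subset J,\ |B|=d}(\det U_B)^2w^B$$
is nonzero and stable, and its nonzero coefficients lie in $[1/\kappa,1]$.

Suppose a square matrix has independent centered rows with covariances $\Gamma_i$. By Cauchy-Binet, its expected squared determinant is the coefficient of $w^{\mathbf1}$ in $\det\sum_iw_i\Gamma_i$. For $T$ we have $\Gamma_i=u_iu_i^\top\otimes I_m$, so
$$\chi:=\mathbb E(\det T)^2=(p^m)_{\mathbf1}>0 .$$

For $b\in J$, let $y^{(b)}\in Z\otimes\mathbb R^m$ solve $h_i^\top y_i=\delta_{ib}$ for $i\in J$. Let $h$ be an independent standard Gaussian vector. By Cramer's rule, $(\det T)\,h^\top y^{(b)}_a$ is the determinant of $T$ with row $b$ replaced by $u_a\otimes h$. Thus, for $a\in J$,
$$\mathbb E\big[(\det T)^2\|y_a^{(b)}\|^2\big]=\begin{cases}\chi,&a=b,\\ 2(p^m)_{\mathbf1+e_a-e_b},&a\ne b.\end{cases}$$
Some $B\subset J$ has $\det U_B\ne0$, and the singular values of $U_B$ are at most 1. Hence $\|y\|^2\le\kappa\sum_{a\in J}\|y_a\|^2$ on $Z\otimes\mathbb R^m$. Lemma 4 gives
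$$\mathbb E\big[(\det T)^2\|T^{-1}\|^2\big]\le2n^2\kappa^2e^{n(m+4)}\chi.\tag{4}$$

Next we bound $\det T$ from below. For nonzero $A\succeq0$, Jensen's inequality gives
$$\mathbb E(h^\top Ah)^{-1/4}\le(\operatorname{tr}A)^{-1/4}\,\mathbb E|\mathcal N(0,1)|^{-1/2}\le2(\operatorname{tr}A)^{-1/4}.$$
Reveal the $h_i$, $i\in J$, one at a time. Each conditional expectation of $(\det T)^2$ is a positive semidefinite quadratic form in the newest vector, and its trace is the preceding conditional expectation. Therefore
$$\mathbb E|\det T|^{-1/2}\le2^n\chi^{-1/4}.\tag{5}$$

Apply Markov's inequality to (4) and (5). With probability at least $1-2\varepsilon$,
$$\|T^{-1}\|^2\le2n^216^ne^{n(m+4)}\kappa^2\varepsilon^{-5}\le\kappa^2e^{6sm}\varepsilon^{-6}.\qquad\square$$

### 4.3 Proof of Theorem 2

Let $K=(2\Delta)^{C_0}$, where $C_0$ is a large absolute constant. For powers of two $k=1,2,4,\dots$ up to $N$, put
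$$\delta_k=K^{-m\sqrt{Nk}},\qquad\beta_0=N^{-1/2}\prod_k\delta_k^2\ge K^{-8Nm}.$$
For large $C_0$, any fixed polynomial in $N,m,\Delta,C_0$ is at most any fixed positive power of $1/\delta_k$. We use this repeatedly.

The event $R>4N$ has probability at most $N2^{m/2}e^{-4N^2}\le2^{-N-1}$. By Lemma 1(ii), it suffices to bound the probability that $R\le4N$ and $\beta<\beta_0$.

**Step 1. Localization.** Suppose $\beta<\beta_0$. There are an eigenvalue $\lambda$ of $L$ and a unit $x$ with $\|(L-\lambda)x\|\le2\beta$ and $\|\mathcal Hx\|\le\beta$. Let $t_k$ be the maximum of $\beta$ and the $k$-th largest row norm of $x$, with $t_k=\beta$ for $k>N$.

Since $t_1\ge N^{-1/2}$, there is a first power of two $k\le N$ with $t_{2k}<\delta_k^2t_k$. Write $\delta=\delta_k$ and $t=t_k$. Then $t\in[\beta_0,1]$ and $\beta<\delta^2t$.

Let $I$ index the $k$ largest rows, and let $S\supset I$ index the $s=\min\{2k,N\}$ largest rows. Setting the other rows to zero changes $x$ by at most $\sqrt N\delta^2t$. We obtain $x$ supported on $S$ with
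$$\|x\|\le1,\quad\|x_i\|\ge t\ \ (i\in I),\quad\|(L-\lambda)x\|\le\delta^{3/2}t,\quad\|\mathcal Hx\|\le\delta^2t.\tag{6}$$

Fix $(\lambda,I,S)$. We show that, with probability at most $\delta^{1/8}$, we have $R\le4N$ and (6) holds for some such $x$ and $t$. Let $q$ be the number of eigenvalues of the principal submatrix $L_{SS}$ in $[\lambda-\delta,\lambda+\delta]$, counted with multiplicity.

**Step 2. The case $q\le k/(2m)$.** Let $V$ be the span of the corresponding eigenvectors. Let $y$ be the projection of $x$ onto $V\otimes\mathbb R^m$, and put $\varepsilon=\delta^{1/2}$. By (6), $\|x-y\|\le\varepsilon t$. So for $i\in I$,
$$t/2\le\|y_i\|\le1,\qquad|h_i^\top y_i|\le5N\varepsilon t.$$
Choose integer powers of two $\pi_i$ with $\pi_i/2<\|y_i\|\le\pi_i$. Each has at most $\Lambda=2+8Nm\log_2K$ possible values.

For fixed $(\pi_i)$, the vector $w=(y_i/\pi_i)_{i\in I}$ lies in a fixed space of dimension at most $k/2$. In the norm $\max_i\|w_i\|$, the subset where all $\|w_i\|\in[1/2,1]$ contains an $\varepsilon$-net of size at most $(3/\varepsilon)^{k/2}$.

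Some net point $w'$ satisfies $|h_i^\top w_i'|\le14N\varepsilon$ for all $i\in I$. For a fixed $w'$, this has probability at most $(28N\varepsilon)^k$. The total probability is at most $(50N\Lambda\delta^{1/4})^k\le\delta^{1/8}$.

**Step 3. The case $q>k/(2m)$.** Here $q>s/(4m)$. We claim that one of these $q$ eigenvalues has algebraic degree at most $8m$.

Otherwise each has multiplicity less than $s/(8m)<q/2$. They then form at least $q^2/2\ge s^2/(32m^2)$ ordered pairs of unequal values. The product of the differences over all ordered pairs of unequal eigenvalues of $L_{SS}$, with multiplicity, is a Galois-invariant algebraic integer. So it is a nonzero integer, and
$$1\le(2\delta)^{s^2/(32m^2)}(2\Delta)^{s^2}.$$
But $2k\ge s>8m$, so $\delta\le K^{-4m^2}$. This is a contradiction for large $C_0$.

Fix such an eigenvalue $\mu$, of degree $r\le8m$. Put
$$P=\big((L-\mu)^2\big)_{SS},\qquad Z=\ker P,\qquad\kappa=(2\Delta)^{2sr}\le\delta^{-32/C_0}.$$
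Extended by zero, $Z$ consists of the solutions of $Lf=\mu f$ supported on $S$. Since $G$ is $m$-feasible, $\mathcal H$ is injective on $Z\otimes\mathbb R^m$ for some $H$.

All conjugates of $\mu$ lie in $[0,2\Delta]$. So all conjugates of $P$ are positive semidefinite with norm at most $(2\Delta)^2$. Let $\omega$ be the product of the nonzero eigenvalues of $P$. Both $\omega$ and the nonzero principal minors of $P$ are positive elements of $\mathbb Z[\mu]$ whose conjugates have modulus at most $(2\Delta)^{2s}$. Their field norms are nonzero integers, so each of them is at least $(2\Delta)^{-2s(r-1)}$.

Consequently, every nonzero eigenvalue of $P$ is at least $1/\kappa$. Let $U$ be an orthonormal basis of $Z$. Complementary minors of an orthogonal matrix agree up to sign, so
$$\det P_{S\setminus B,\,S\setminus B}=\omega\,(\det U_B)^2\qquad(|B|=\dim Z).$$
Thus every nonzero $(\det U_B)^2$ is at least $1/\kappa$.

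Let $y$ be the projection of $x$ onto $Z\otimes\mathbb R^m$. By (6), $\|(L-\mu)x\|\le2\delta\|x\|$, so $\|x-y\|\le2\delta\sqrt\kappa\,\|x\|$. It follows that $y\ne0$ and $\|\mathcal Hy\|\le\delta^{3/4}\|y\|$.

Apply Lemma 5 with $\varepsilon=\delta^{1/5}$. For large $C_0$ we have $\kappa e^{3sm}\delta^{-3/5}<\delta^{-3/4}$. So such a $y$ exists with probability at most $2\delta^{1/5}\le\delta^{1/8}$.

**Step 4. Union bound.** For each $k$ there are at most $N\binom Nk^2\le Ne^{4\sqrt{Nk}}$ triples $(\lambda,I,S)$. For large $C_0$,
$$\sum_kNe^{4\sqrt{Nk}}\delta_k^{1/8}\le2^{-\sqrt N-1}.$$
Adding the probability that $R>4N$ completes the proof. $\square$

## 5 Further Discussions

### 5.1 Integer Data

The most favorable graphs in [1] have simple spectrum and nowhere-zero eigenvectors, so the flow converges for every $H$ of rank $m$. Even on such graphs, particular data can be far slower than Theorem 2 allows for Gaussian data.

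**Theorem 3.** *Let $m=2$.*

*(i) For every power of two $N\ge256$, there is a graph with degrees at most 4, simple Laplacian spectrum and nowhere-zero eigenvectors, and there is $H\in\{0,1\}^{N\times2}$ with $H^\top H=\frac N2I$, such that*
$$0<\max\{\gamma,\epsilon^*,\gamma_{\rm d}\}\le64N^{3/2}\,2^{-N^2/1024}.$$

*(ii) If $G$ has degrees at most $\Delta$, $H$ has integer entries and $\gamma>0$, then $\min\{\gamma,\epsilon^*,\gamma_{\rm d}\}\ge(2\Delta+R)^{-CN^2}$ for an absolute constant $C$.*

*Proof.* (i) Take two combs with $n=N/4$, and join the two copies of each node of $D^*$. The Laplacian acts as $A_\emptyset$ on symmetric vectors and as $A_{D^*}$ on antisymmetric vectors. By Lemma 2(i), these matrices share no eigenvalue, and the eigenvectors of $A_{D^*}$ are nowhere zero.

Let $f$ be an eigenvector of $A_\emptyset$ with eigenvalue $\lambda$. The congruence modulo 2 in the proof of Lemma 2 shows that $\lambda\ne1$, so $f(\tau_i)=f(\sigma_i)/(1-\lambda)$. Hence $(f(\sigma_i))_i$ is a Laplacian eigenvector of the path on $n$ nodes. It is nowhere zero because $n$ is a power of two [1, Section 3.3]. So all eigenvectors of the graph are nowhere zero, which also forces the spectrum to be simple.

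Put $h=e_1$ at both copies of $\sigma_i,\tau_i$ for $i>n/2$, and $h=e_2$ elsewhere. Then $\gamma>0$ by Lemma 1(ii). Let $x$ be the unit multiple of $(\psi,-\psi)\otimes e_1$, with $\psi$ from Lemma 2(ii). Then $Lx=\mu x$ and $\|\tilde Hx\|\le\sqrt N\,2^{-g^2}$, where $g=N/32$. Apply Lemma 1(i).

(ii) Let $\lambda$ be an eigenvalue of $L$. The $2N\times2N$ matrix $(L-\lambda)^2+\tilde H$ is positive definite, with entries in $\mathbb Z[\lambda]$. It has at most $N$ conjugates, each of norm at most $(2\Delta+R)^2$. The field norm of its determinant is a nonzero integer, so its least eigenvalue is at least $(2\Delta+R)^{-4N^2}$. Hence $2\beta\ge(2\Delta+R)^{-2N^2}$, and Lemma 1(ii) applies. $\square$

### 5.2 Gains and Consensus Damping

Replacing $L$ by $\alpha L$ with $\alpha>0$ amounts to rescaling time and $H$. So the bound on $\gamma_{\rm d}$ in Theorem 1 holds for every coupling gain as well as every step size.

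Consensus damping changes the picture. With the extra term $-Lx$, the rate bound of [7, Corollary 5.2] depends only on $R$, the extreme nonzero eigenvalues of $L$, and the least eigenvalue of $L+\tilde H$. Suppose $H^\top H\succeq I$, and split $x=\mathbf1\otimes y+x^\perp$ orthogonally. Then
$$\|x^\perp\|\le N\langle x,Lx\rangle^{1/2},\qquad\|y\|\le\|\mathcal Hx\|+R\|x^\perp\|.$$
So that least eigenvalue, and with it the rate bound, is at least inverse polynomial in $N$ and $R$ on every connected graph. Omitting the damping term can therefore turn polynomial convergence time into exponential time without losing convergence.

## 6 Conclusions

For $m\ge2$ and $N\ge Cm$, the slowest $m$-feasible graph of degree at most 12 has rate $2^{-\Theta(Nm)}$, both for its best data and, with high probability, for Gaussian data. The same exponent governs the step size threshold and the optimally tuned Euler iteration. For two unknowns and the worst bounded integer data that give convergence, the exponent becomes $N^2$ along powers of two.

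We have not optimized the constants. For unbounded degrees, Theorems 1 and 2 leave a factor $\log\Delta$ between the exponents. We also do not know how much can be recovered by choosing the edge weights individually.
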